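\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Bound}{\mathsf{Bound}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\tree}{\mathit{tree}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\ms}[1]{\{\![\,#1\,]\!\}}
\newcommand{\cut}{\mathord{\upharpoonright}}
\newcommand{\fin}{\hfill$\square$}

\title{Deciding Equality of Infinite Values\\
modulo Associativity and Commutativity\\
for Locally Finite Recursion Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

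\begin{document}
\maketitle

\begin{abstract}
A lazy program with algebraic data constructors denotes infinite data
structures modulo equational axioms. We ask when the equality of two such
values can be decided. Our programs are first-order recursion schemes: each
function has one rule and does no pattern matching, but recursive calls may be
nested at will. Each constructor is free, commutative, associative, associative
and commutative, or a multiset insertion. We prove that equality of values is
decidable if the scheme is \emph{locally finite}, meaning that it is productive
and that every collection built from its algebraic constructors has finitely
many elements. The number of elements need not be bounded, and the elements may
be infinite. The case of free constructors amounts to S\'enizergues' theorem on
deterministic pushdown automata. We also prove that equality is undecidable for
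locally finite schemes with sets, and for productive schemes with infinite
multisets. The decision procedure rests on a computable bound for the depth of
the first difference between two values, obtained by linear algebra in
nonstandard models of arithmetic.
\end{abstract}

\section{Introduction}
\label{intro}

Lazy evaluation lets a programmer work with infinite data structures. Algebraic
constructors, which obey equational axioms, let the programmer work with
collections such as sets and multisets without fixing a representation.
Arenas-S\'anchez and Rodr\'{\i}guez-Artalejo \cite{AR01} combined both features
in ACRWL, an extension of the rewriting logic CRWL \cite{GHLR99}. There, the
value of an expression is the set of its finite approximations, closed under
the axioms.

Their starting point is that equational logic can fail to identify two
expressions with the same infinite value, for instance two generators of the
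list of odd numbers. ACRWL says what such an identity means. It offers no way
of establishing one, since its calculi derive one approximation at a time. For
unrestricted programs no complete method can exist; compare \cite{Ros06}. The
classical positive case is that of first-order \emph{recursion schemes}, where
functions build data but do not inspect it. For free constructors, equality of
the trees defined by such schemes is interreducible with equivalence of
deterministic pushdown automata \cite{Cou78}, which S\'enizergues proved
decidable \cite{Sen01}.

Algebraic constructors change this problem. Let $\otimes$ be associative and
$\mathit{Node}$ free, and consider the rules
\[
\begin{array}{ll}
\mathsf{left}(x,y)\to\mathit{Node}(y,\mathsf{left}(x,x\otimes y))
 &\qquad \mathsf{p}\to\mathsf{left}(\mathsf{p},\mathsf{p})\\
\mathsf{right}(x,y)\to\mathit{Node}(y,\mathsf{right}(x,y\otimes x))
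 &\qquad \mathsf{q}\to\mathsf{right}(\mathsf{q},\mathsf{q}).
\end{array}
\]
The expressions $\mathsf{p}$ and $\mathsf{q}$ unfold to different trees, but
they have the same value. The comparison involves lists of unbounded length,
whose elements are the very infinite values being compared.

In this paper we decide such identities, and we show two limits to doing so. A
scheme is called \emph{productive} if its trees have no undefined parts, and
\emph{locally finite} if, in addition, each collection built from algebraic
constructors has finitely many elements. Our results are the following.

\begin{itemize}
\item Equality of values is decidable for locally finite schemes in which each
constructor is free, commutative, associative, associative and commutative, or
a multiset insertion (Theorem~\ref{main}). Functions may also have numeric
parameters updated by polynomials, so that the example of the odd numbers is
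covered.
\item Equality is undecidable for locally finite schemes with the set
constructor of \cite{AR01} (Theorem~\ref{sets}). Thus the one axiom which
distinguishes sets from multisets destroys decidability.
\item Equality is undecidable for productive schemes with infinite multisets
(Theorem~\ref{infinite}).
\end{itemize}

Two lines of earlier work come close. The first extends \cite{Sen01} to
bisimilarity of pushdown systems and first-order grammars \cite{Sen05,Jan21},
and of probabilistic pushdown automata \cite{FJKW18}. It covers constructors
which are only commutative, but it needs bounded branching. With unbounded
finite branching, Jan\v{c}ar and Srba \cite{JS08} proved bisimilarity
undecidable, and our result on sets adapts their technique. The second line uses
Hilbert's basis theorem \cite{AL85} to decide equivalence of devices which
compute strings, numbers or unordered forests \cite{SMK18,BDSW17,BPS18}. It
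allows collections of any size, but the values computed are finite. We know of no
published decision procedure for schemes whose unbounded collections contain the
infinite results of nested recursive calls. As for higher-order schemes,
equality is undecidable at order four, even with free constructors \cite{XS26}.

Our proof represents a collection as a linear combination of its elements. This
leads to first-order grammars whose arguments are linear combinations, and we
bound the depth at which two terms of such a grammar can first differ. Three
ideas come from the proofs for pushdown automata \cite{Sen01,Sti01}, and
especially from Jan\v{c}ar's \cite{Jan21}: eliminating a variable by means of an
approximate equation, \emph{balancing} one side of an equation with material
from the other, and using a bound to verify the finitely many identities on
which it depends. The new difficulty is that a term has unboundedly many
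subterms at depth one, so that balancing may introduce ever more unknowns. We
show that it suffices to select those elements of a collection which a linear
relation isolates, and that finitely many unknowns describe all of them. We argue
in a nonstandard model of arithmetic, where ``bounded'' simply becomes
``standard''. None of the decidability results cited above is used.

We proceed as follows. Section~\ref{schemes} defines schemes and their values.
Section~\ref{grammars} introduces weighted grammars and translates schemes into
them. Section~\ref{nonstandard} contains the main argument, and
Section~\ref{decidability} derives the decision procedure.
Section~\ref{limits} proves the undecidability results, and
Section~\ref{conclusions} concludes. Three routine proofs are given in an
Appendix.

\section{Constructors, Schemes and Values}
\label{schemes}

We assume a finite ranked alphabet of data constructors, together with the
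rational numbers as free constants. \emph{Partial terms} are built from
constructors, variables and the undefined value $\bot$. They are \emph{total} if
$\bot$ does not occur. A \emph{prefix} of a finite or infinite tree is a partial
term obtained by replacing some subtrees by $\bot$. Types play no role in the
decision procedure, and we omit them.

\begin{definition}[Axioms of AC kind]
A set $\C$ of axioms is \emph{of AC kind} if each constructor is either free, or
binary and governed by exactly one of the following groups of axioms:
\[
\begin{array}{llll}
\mathsf{(C)} & c(x,y)\approx c(y,x) &
\qquad\mathsf{(A)} & c(c(x,y),z)\approx c(x,c(y,z))\\
\mathsf{(AC)} & \mbox{both }\mathsf{(A)}\mbox{ and }\mathsf{(C)} &
\qquad\mathsf{(M)} & c(x,c(y,z))\approx c(y,c(x,z)).
\end{array}
\]
Constructors of kinds $\mathsf{(A)}$, $\mathsf{(AC)}$ and $\mathsf{(M)}$ are
\emph{collection constructors}. \fin
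\end{definition}

The multiset insertion $\ms{\cdot\mid\cdot}$ of \cite{AR01} has kind
$\mathsf{(M)}$. The set insertion $\{\cdot\mid\cdot\}$ obeys $\mathsf{(M)}$ and
also $\{x\mid\{x\mid z\}\}\approx\{x\mid z\}$, so its axioms are not of AC kind.

We write $=_\C$ for the congruence generated by $\C$, with $\bot$ treated as a
constant. Following \cite{AR01}, the \emph{approximation ordering}
$\sqsupseteq_\C$ is the least preorder which is preserved by constructors and
contains $t\sqsupseteq_\C\bot$ and $l\sigma\sqsupseteq_\C r\sigma$. Here
$l\approx r$ is an axiom, read in either direction, and $\sigma$ must be total
on the variables repeated in $l$. Axioms of AC kind repeat no variable. An
axiom step on a prefix of a term can then be performed on the term itself, and
therefore
\begin{equation}\label{postpone}
s\sqsupseteq_\C t\quad\mbox{iff}\quad
t\mbox{ is a prefix of some }s'\mbox{ with }s'=_\C s.
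\end{equation}

\begin{definition}[Schemes]
A \emph{scheme} has finitely many defined functions $f$, each with exactly one
rule $f(\bar u;\bar x)\to b_f$. The $\bar u$ are distinct numeric variables, the
$\bar x$ are distinct data variables, and the \emph{body} $b_f$ is an expression
over them:
\[
e ::= x\mid P\mid c(e_1,\ldots,e_n)\mid g(P_1,\ldots,P_j;e_1,\ldots,e_n).
\]
Here $P$ and the $P_i$ are polynomials in $\bar u$ with rational coefficients.
Expressions of the last form are \emph{calls}. \fin
\end{definition}

\begin{definition}[Trees and values]
The $n$-th approximant $e^n$ of an expression leaves variables and polynomials
unchanged, commutes with constructors, and satisfies
\[
f(\bar P;\bar e)^0=\bot,\qquad
f(\bar P;\bar e)^{n+1}=b_f^{\,n}[\bar P/\bar u,\ \bar e^{\,n+1}/\bar x].
\]
Polynomials without variables are evaluated. The limit of the $e^n$ is
$\tree(e)$. The \emph{value} of a tree $U$ without numeric variables is
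\[
\Val(U)=\{t\mid s\sqsupseteq_\C t\mbox{ for some prefix $s$ of }U\},
\]
and $\Val(e)=\Val(\tree(e))$. \fin
\end{definition}

This is the semantics of ACRWL, as the next proposition shows. Its proof is in
the Appendix.

\begin{prop}[Agreement with ACRWL]\label{agree}
For a scheme and an expression $e$ without numbers, $t\in\Val(e)$ iff $e\to t$
is derivable in the basic rewriting calculus of \cite{AR01}. \fin
\end{prop}

\begin{definition}[Local finiteness]
Let $U$ be a tree with root $c$. If $c$ has kind $\mathsf{(A)}$ or
$\mathsf{(AC)}$, the \emph{frame} of $U$ consists of the occurrences of $c$
reached from the root through occurrences of $c$. For kind $\mathsf{(M)}$, and
for set insertion, only second arguments are followed. In all other cases the
frame is the root alone. The \emph{members} of $U$ are the subtrees hanging from
its frame, from left to right. For kind $\mathsf{(M)}$, the last member of a
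finite frame is the \emph{tail}.

A scheme is \emph{productive} if no $\tree(f(\bar u;\bar x))$ contains $\bot$.
It is \emph{locally finite} if, moreover, all subtrees of these trees have
finite frames. \fin
\end{definition}

Both properties pass from the trees of the functions to the trees of all
expressions. They hold, for instance, if every call in a body lies below a free
constructor.

\begin{exmp}
The scheme in the Introduction is locally finite. So is the motivating example
of \cite{AR01}, in which the list constructor is free:
\[
\mathsf{odds}(u)\to[u\mid\mathsf{odds}(u+2)],\qquad
\mathsf{odds}^*(u)\to[2u-1\mid\mathsf{odds}^*(u+1)].
\]
The scheme $\mathsf{rep}(x)\to\ms{x\mid\mathsf{rep}(x)}$ is productive, but not
locally finite. \hfill$\blacksquare$
\end{exmp}

\section{Weighted Grammars}
\label{grammars}

In this section we extend first-order grammars \cite{Jan21} with linear
combinations. Negative coefficients and cyclic terms are not needed to translate
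schemes. We admit them because they allow equations to be solved.

\subsection{Terms and Levels}

Given a finite set of \emph{nonterminals} $F$, we build \emph{terms} as
\[
t ::= \lambda_1z_1+\cdots+\lambda_nz_n\quad(n\geq0),\qquad
z ::= x\mid F(\alpha_1,\ldots,\alpha_j;t_1,\ldots,t_l).
\]
The \emph{scalars} $\lambda_i,\alpha_i$ are rational numbers, and $j,l$ depend
on $F$. Sums are formal and are not simplified. The $z_i$ are the
\emph{summands} of $t$. We call $a=F(\bar\alpha;\bar t)$ an \emph{atom} with
\emph{arguments} $\bar t$, and we identify it with the term $1a$. The
\emph{weight} in $t$ of a variable, or of a set of atoms, is the sum of the
coefficients of the corresponding summands.

A term may be infinite, provided that it unfolds from a finite graph. Its
\emph{size} $|t|$ is the least number of atom vertices plus summands in such a
graph; the magnitude of scalars is not counted. The \emph{nodes} of $t$ are the
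atoms which occur in it at any depth. There are at most $|t|$ of them, each of
size at most $|t|$. A substitution $\sigma$ replaces each $\lambda x$ by the
summands of $x\sigma$, with their coefficients multiplied by $\lambda$.

\begin{definition}[Weighted grammars]
A \emph{weighted grammar} is a finite set of rules
\[
F(\bar u;\bar x)\xrightarrow{\ \mathsf a,\,P\ }r,
\]
where $\mathsf a$ is a letter, $P$ is a polynomial in $\bar u$, and $r$ is a
finite term over $\bar x$ whose scalars are polynomials in $\bar u$. This rule
gives the atom $F(\bar\alpha;\bar t)$ a \emph{move} with label
$(\mathsf a,P(\bar\alpha))$ to the \emph{child}
$r[\bar\alpha/\bar u,\bar t/\bar x]$. A \emph{successor} of an atom is an atom
which is a summand of one of its children. A \emph{path} is a sequence of atoms,
each a successor of the preceding one. \fin
\end{definition}

We fix a constant $\kappa\geq2$ such that $|F(\bar\alpha;\bar x)|\leq\kappa$,
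children of an atom $a$ have size at most $\kappa|a|$, and the nodes of a term
$t$ have at most $\kappa|t|$ arguments altogether. For an atom $E$, the moves of
$E\sigma$ are the instances of the moves of $E$. Consequently:

\begin{itemize}
\item[\textsf{(S)}] Every successor of $E\sigma$ is either $E'\sigma$ for a
successor $E'$ of $E$, or a summand of some $x\sigma$.
\end{itemize}

\begin{definition}[Levels]
All terms are related by $\sim_0$. For atoms, $a\sim_{k+1}b$ holds if each move
of either atom is matched by a move of the other with the same label and a
$\sim_k$-related child. For terms, $t\sim_{k+1}t'$ holds if each variable and
each $\sim_{k+1}$-class of atoms has the same weight in $t$ and in $t'$. The
\emph{level} $\lev(t,t')\leq\infty$ is the supremum of the $k$ with
$t\sim_kt'$. We write $\lev(t)$ for $\lev(t,0)$. \fin
\end{definition}

Each $\sim_k$ is a decidable equivalence which respects linear combinations and
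contains $\sim_{k+1}$. So $\lev(t,t')=\lev(t-t')$. Moreover, if
$\lev(t,t')=k$, then replacing $t$ by a $\sim_{k+1}$-equivalent term does not
change the level. Further simple properties are proved in the Appendix.

\begin{lemma}[Properties of levels]\label{basic}
\mbox{}
\begin{itemize}
\item[(a)] If $t\sim_kt'$ and $\sigma\sim_k\sigma'$ pointwise, then
$t\sigma\sim_kt'\sigma'$, and $E\sigma\sim_{k+1}E\sigma'$ for every atom $E$.
\item[(b)] If $x$ has nonzero weight in $d$, there is a term $r$ over the other
variables of $d$, with $|r|\leq|d|^2$, such that $d\rho\sim_k0$ implies
$x\rho\sim_kr\rho$ for all $\rho$ and $k$.
\item[(c)] Let $1\leq k<\infty$. A term of level $k$ has atom summands $a,b$ with
$\lev(a,b)=k$. Atoms with $\lev(a,b)=k$ have children $r,r'$ with
$\lev(r,r')=k-1$. \fin
\end{itemize}
\end{lemma}

Terms can be coded by numbers, and $t\sim_kt'$ is then a primitive recursive
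relation. Lemma~\ref{basic} and the remarks before it use only induction, and
they are provable in Peano arithmetic, $\PA$. The next lemma is the usual
application of Hilbert's basis theorem. It does not tell us how to compute
$k_s$.

\begin{lemma}[Gap lemma]\label{gap}
For every $s$ there is a number $k_s$ with the following property. Let
$\Gap_s(m)$ be the formula ``every term $d$ with $|d|\leq s$ and $d\sim_{k_s}0$
satisfies $d\sim_m0$''. Then $\PA$ proves $\Gap_s(n)$ for each numeral $n$. \fin
\end{lemma}

\begin{proof}
Up to the names of variables and the values of scalars, there are finitely many
graphs of size at most $s$. Fix one, $d$, and regard its scalars as
indeterminates. By induction on $k$, the relation $\sim_k$ between terms with
polynomial scalars is a positive Boolean combination of polynomial equations.
For atoms this follows from the definition. For terms, note that $t\sim_{k+1}0$
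holds iff all variables have weight $0$ and the atom summands can be partitioned
into blocks of pairwise $\sim_{k+1}$-related atoms, each with total coefficient
$0$.

Expressing disjunctions by products, we turn $d\sim_k0$ into the vanishing of a
finite set $\Phi_k$ of polynomials. The ideals generated by
$\Phi_0\cup\cdots\cup\Phi_k$ are constant from some $k$ on. Choose $k_s$ beyond
this point for all the graphs. The polynomials in $\Phi_n$ are then combinations
of those in $\Phi_0\cup\cdots\cup\Phi_{k_s}$. For fixed $n$, $\PA$ verifies these
identities, as well as the finite unwinding of definitions which produces the
sets $\Phi_k$.
\end{proof}

\subsection{From Schemes to Grammars}
\label{translation}

Let $\C$ be of AC kind, and consider a locally finite scheme. We unfold the calls
in each body until neither the body nor any of its members is a call. This
terminates, because the frame and the roots of the members form a finite part of
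the tree. The equation $\tree(f(\bar u;\bar x))=\tree(b_f)$ remains true.

Each subexpression $e$ of a body receives a \emph{code}. It consists of a term
$[e]$, a term $S_c(e)$ for each collection constructor $c$, and a polynomial
$\pi_c(e)$ for each $c$ of kind $\mathsf{(A)}$.

\begin{itemize}
\item The code of a data variable consists of fresh variables. These, together
with $\bar u$, are the \emph{parameters} of the rule.
\item If $e$ is a polynomial or has a constructor at the root, then $[e]$ is a
new nonterminal $N_e$ applied to the parameters. For each $c$ other than the
root, $S_c(e)=[e]$ and $\pi_c(e)=2$. For $e=c(e_1,e_2)$ we put
\[
\begin{array}{lll}
\mathsf{(AC)} & S_c(e)=S_c(e_1)+S_c(e_2),\\
\mathsf{(M)} & S_c(e)=2[e_1]+S_c(e_2),\\
\mathsf{(A)} & S_c(e)=S_c(e_1)+\pi_c(e_1)\,S_c(e_2), &
 \pi_c(e)=\pi_c(e_1)\,\pi_c(e_2).
\end{array}
\]
\item The code of a call $g(\bar P;\bar e)$ is the code of $b_g$, with the
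parameters replaced by $\bar P$ and the codes of $\bar e$.
\end{itemize}

The definition is not circular, since the code of a body does not refer to any
call. The rules of the grammar are as follows, with numeric label $0$ unless
stated otherwise. If $e$ is a polynomial $P$, then $N_e$ has one move, labelled
$(\mathsf{num},P)$, to $0$. If $e=c(e_1,\ldots,e_n)$ with $c$ free, it has a move
labelled $c$ to $0$, and moves labelled $c_i$ to $[e_i]$. For kind
$\mathsf{(C)}$ it has one move, labelled $c$, to $[e_1]+[e_2]$. For a collection
constructor it has one move, labelled $c$, to $S_c(e)$.

Thus an associative list is represented by giving its $i$-th element the
coefficient $2^{i-1}$. The Appendix verifies the construction, with the following
outcome.

\begin{theorem}[Translation]\label{translate}
Given $\C$ of AC kind, a locally finite scheme, and expressions $e,e'$ without
numeric variables, one can compute a weighted grammar and a term $t$ such that
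$\Val(e)=\Val(e')$ iff $\lev(t)=\infty$. \fin
\end{theorem}

\section{Levels in Nonstandard Models}
\label{nonstandard}

Fix a weighted grammar. Throughout this section, $\MM$ is a model of $\PA$, and
$m$ is a nonstandard element of $\MM$ such that $\Gap_s(m)$ holds for every
standard $s$. We will show that levels below $m$ obey a polynomial bound with a
standard exponent.

Numbers, scalars, terms and substitutions are now those of $\MM$. A term is
\emph{small} if its size is standard; its scalars are arbitrary. A substitution
is \emph{short} if its domain has standard cardinality; its values are arbitrary
terms. When writing $d\sigma$, we assume that the variables of $d$ lie in the
domain of $\sigma$. Our hypothesis on $m$ gives:

\begin{itemize}
\item[\textsf{(G)}] A small term $d$ either has standard level or satisfies
$d\sim_m0$.
\end{itemize}

We also use the \emph{overspill} principle \cite{Kay91}: a property definable in
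$\MM$ with parameters, and true of all nonstandard numbers, is true of
arbitrarily large standard numbers. Infinite sequences below are indexed by the
standard numbers, and need not be definable.

\subsection{Variable Elimination}

A \emph{scale} is a nonempty set $J$ of nonstandard numbers $p\leq m$, closed
under $p\mapsto p-1$. Given a scale, we write $t\simeq t'$ if $t\sim_pt'$ for
some $p\in J$. A standard number of such relations always hold at a common $p$.
A substitution $\rho$ is \emph{free} if $d\rho\simeq0$ implies $d\sim_m0$ for
every small $d$. The first lemma is the linear counterpart of
\cite[Lemma~4]{Jan21}.

\begin{lemma}[Elimination lemma]\label{elim}
If a short substitution $\rho$ with domain $X$ is not free, then
$x\rho\simeq r\rho$ for some $x\in X$ and some small term $r$ over
$X\setminus\{x\}$. \fin
\end{lemma}

\begin{proof}
By \textsf{(G)} there is a small $d$ of standard level $k$ with
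$d\rho\sim_p0$ for some $p\in J$. Choose $k$ least. If a variable has nonzero
weight in $d$, apply Lemma~\ref{basic}(b).

Otherwise, group the atom summands $a$ of $d$ by the $\sim_p$-class of $a\rho$.
Each group has total coefficient $0$. Since $d\not\sim_{k+1}0$, some group
contains atoms $a\not\sim_{k+1}b$. So one of them, say $a$, has a move to a child
$r$ which $b$ cannot match up to $\sim_k$. As $a\rho\sim_pb\rho$, the atom $b$ has
a move with the same label to a child $r'$ with $r\rho\sim_{p-1}r'\rho$. The
small term $r-r'$ has level less than $k$, which contradicts the choice of $k$.
\end{proof}

\begin{lemma}[No infinite descent]\label{noeth}
Let $\sigma$ be short. There is no infinite sequence of small terms $d_j$ with
$m>\lev(d_0\sigma)>\lev(d_1\sigma)>\cdots$. \fin
\end{lemma}

\begin{proof}
The levels $\ell_j=\lev(d_j\sigma)$ would be nonstandard, so the numbers
$\ell_j-k$ with $j,k$ standard would form a scale. Write
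$\sigma\simeq\theta\rho$, where $\theta$ takes small values and the domain of
$\rho$ has as few variables as possible. By Lemma~\ref{elim}, $\rho$ is free. Let
$\sigma\sim_p\theta\rho$ with $p$ in the scale, and choose $j$ with $\ell_j<p$.
Then $d_j\theta\rho\simeq0$, whence $d_j\theta\sim_m0$. It follows that
$d_j\sigma\sim_pd_j\theta\rho\sim_p0$, a contradiction.
\end{proof}

\subsection{Chains}

A child of an atom can have nonstandardly many summands. If we selected summands
freely, each selection could introduce new unknowns, and Lemma~\ref{noeth} would
not apply. The next definition restricts the selections.

\begin{definition}[Chains]
A \emph{chain} over a set $\A$ of atoms is a sequence
$(c_1,p_1),\ldots,(c_l,p_l)$ of atoms $c_j$ and \emph{precisions}
$p_1>\cdots>p_l>0$. For each $j$, either $c_j\in\A$, or there is a linear
combination $R$ of children of $c_1,\ldots,c_{j-1}$ such that:
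\begin{itemize}
\item $c_j$ is a summand of $R$, and its $\sim_{p_j}$-class has nonzero weight
in $R$;
\item $R$ is $\sim_{p_j}$-equivalent to a linear combination of $n_j$ atoms. We
call $n_j$ the \emph{width} of the step.
\end{itemize}
It is an \emph{$(n,q)$-chain} if all widths are at most $n$ and $q<p_j\leq q+n$
for all $j$. Then $l\leq n$. An atom is \emph{$(n,q)$-built} from $\A$ if it has
the form $H\rho$, where $H$ is an atom with $|H|\leq n$, and $\rho$ maps the
variables of $H$ to children of atoms of one $(n,q)$-chain over $\A$. \fin
\end{definition}

A \emph{$\sigma$-atom} is an atom $E\sigma$ where $E$ is a small atom. One short
substitution describes everything that can be built from $\sigma$-atoms.

\begin{lemma}[Closure lemma]\label{closure}
Let $J$ be a scale, $\sigma$ short and $n$ standard. There are a short extension
$\tau$ of $\sigma$ and $p^*\in J$ with the following property. If $q\in J$ and
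$q+n\leq p^*$, then every atom $(n,q)$-built from $\sigma$-atoms is
$\sim_{q+1}$-equivalent to a $\tau$-atom. \fin
\end{lemma}

\begin{proof}
We define short substitutions $\sigma=\tau_0,\tau_1,\ldots,\tau_n=\tau$. Let
$W_j$ be the set of linear combinations $v$ of the variables of $\tau_{j-1}$ such
that $v\tau_{j-1}$ is $\simeq$-equivalent to a linear combination of a standard
number of atoms. It is a subspace of a vector space of standard dimension over
the rationals of $\MM$. Choose a basis of $W_j$, and such a combination of atoms
for each basis vector. Extend $\tau_{j-1}$ to $\tau_j$ by mapping fresh variables
to the arguments of these atoms, which thereby become $\tau_j$-atoms. Choose
$p^*\in J$ at which all the chosen equivalences hold. Then $v\tau_{j-1}$ is
$\sim_{p^*}$-equivalent to a combination of $\tau_j$-atoms, for every
$v\in W_j$.

Consider an $(n,q)$-chain over $\sigma$-atoms, with $q$ as in the statement. We
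show by induction that $c_j$ is $\sim_{p_j}$-equivalent to a $\tau_j$-atom. This
is clear if $c_j$ is a $\sigma$-atom. Otherwise, let $R$ be the combination from
which it is selected. For $i<j$ we have $p_i-1\geq p_j$, so each child of $c_i$
is $\sim_{p_j}$-equivalent to a child of a $\tau_{j-1}$-atom. Hence
\[
R\sim_{p_j}v\tau_{j-1}+R',
\]
where $v$ is a combination of variables and $R'$ is a combination of a standard
number of $\tau_{j-1}$-atoms. The width is standard and $p_j>q\in J$, so
$v\in W_j$. Since $p_j\leq p^*$, the term $R$ is $\sim_{p_j}$-equivalent to a
combination of $\tau_j$-atoms. The class of $c_j$ has nonzero weight, and so it
contains one of them.

Thus every child of an atom of the chain is $\sim_q$-equivalent to some $d\tau$
with $d$ small. The lemma follows from the second half of Lemma~\ref{basic}(a).
\end{proof}

\subsection{Balancing}

Suppose that one side of a comparison follows a path which does not enter its own
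arguments for a long time. Then it can be rebuilt from the atoms with which it
was compared. These atoms need not form a path.

\begin{lemma}[Balancing lemma]\label{balance}
There is a standard $M\geq1$ with the following property. Let
$E_0,\ldots,E_M$ be a path with $E_0=F(\bar\alpha;\bar x)$. Let $\tau$ be a
substitution, $\ell<m$, and $b_0,\ldots,b_M$ atoms with
$\lev(E_i\tau,b_i)=\ell-i$. Let the indices be coloured with two colours. Then
there are an index $i$ and an atom $a$ with $\lev(a,b_i)=\ell-i$, such that $a$
is $(M,\ell-i)$-built from those $b_j$ whose index has the colour of $i$. \fin
\end{lemma}

\begin{proof}
The property is definable with parameter $m$, so by overspill it suffices to
prove it for nonstandard $M$. Then $\ell$ is nonstandard, and we use the scale
$J=\{\ell-k\mid k\mbox{ standard}\}$. Let $I$ be an infinite set of standard
indices of one colour. The atoms $E_i$ with $i\in I$ are small. In this proof,
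all chains are over $\{b_i\mid i\in I\}$, with standard length, standard widths,
and precisions in $J$.

A \emph{description} consists of a chain $\Gamma$ and an equivalence
$\tau\simeq\theta\rho$ on $\bar x$. Here $\theta$ takes small values, $\rho$ is
short, its domain is a disjoint union $X\cup Y$, and it maps $Y$ to children of
atoms of $\Gamma$. There is a trivial description with $\Gamma$ and $Y$ empty.
Choose one with $(|X|,|Y|)$ lexicographically least. By Lemma~\ref{elim}, $\rho$
is free. Let $\zeta$ map the variables of $X$ to $0$ and fix those of $Y$.

\smallskip\noindent
\emph{Claim. Let $A$ be a small atom over $X\cup Y$. If $A\rho\simeq c$ for an
atom $c$ of a chain $\Gamma'$ extending $\Gamma$, then $A\sim_mA\zeta$.}

\smallskip
By \textsf{(G)}, a counterexample has standard level $k=\lev(A,A\zeta)$. Choose
one with $k$ least. Some child $r$ of $A$ satisfies $r\not\sim_kr\zeta$, and $c$
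has a child $w$ with $r\rho\simeq w$.

Suppose that some $x\in X$ has nonzero weight in $r$. Add to $Y$ a fresh variable
$y$ with value $w$, and apply Lemma~\ref{basic}(b) to $r-y$. This eliminates $x$,
and gives a description with chain $\Gamma'$ and smaller $X$, which is
impossible.

Merging $\sim_m$-equivalent summands, we can therefore write
\[
r\sim_m v+\lambda_1A_1+\cdots+\lambda_nA_n.
\]
Here $v$ is a combination of variables of $Y$, the number $n$ is standard, the
$\lambda_h$ are nonzero, and the $A_h$ are small atoms, pairwise not
$\sim_m$-equivalent. Since $r\not\sim_kr\zeta$, there is an $h$ with
$A_h\not\sim_kA_h\zeta$. The term $R=w-v\rho$ is a combination of children of
atoms of $\Gamma'$. For some $p\in J$, which we take below all precisions of
$\Gamma'$,
\[
R\sim_p\lambda_1A_1\rho+\cdots+\lambda_nA_n\rho.
\]
As $\rho$ is free, the atoms on the right lie in distinct $\sim_p$-classes. So
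the class of $A_h\rho$ has weight $\lambda_h\neq0$ in $R$, and it contains a
summand $c'$ of $R$. Appending $(c',p)$ to $\Gamma'$ gives a chain. Now $A_h$ is
a counterexample of level less than $k$. This contradiction proves the claim.

\smallskip
Finally, let $\tau\sim_p\theta\rho$ with $p\in J$. Choose $i\in I$ such that
$\ell-i$ is below $p$ and below all precisions of $\Gamma$. We have
$E_i\theta\rho\simeq b_i$, and $b_i$ can be appended to $\Gamma$. By the claim,
the small atom $H=E_i\theta\zeta$ over $Y$ satisfies
$H\rho\sim_mE_i\theta\rho\sim_pE_i\tau$. Hence $\lev(H\rho,b_i)=\ell-i$. Since
$M$ is nonstandard, $|H|\leq M$ and $\Gamma$ is an $(M,\ell-i)$-chain.
\end{proof}

We fix this $M$. An atom is \emph{obtained from $\A$ at level $q$} if it belongs
to $\A$ or is $(M,q)$-built from $\A$. A \emph{window} in a path is a segment
$E_0\tau,\ldots,E_M\tau$, where $E_0,\ldots,E_M$ is a path with
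$E_0=F(\bar\alpha;\bar x)$. From \textsf{(S)} we get:

\begin{itemize}
\item[\textsf{(W)}] If a segment $a_j,\ldots,a_{j+M}$ of a path is not a window,
then one of $a_{j+1},\ldots,a_{j+M}$ is a node of $a_j$.
\end{itemize}

\begin{lemma}[Balancing along a long path]\label{long}
Let $E_0,\ldots,E_{2sM}$ be a path with $|E_0|\leq s$. Assume $\ell<m$ and
$\lev(E_i\tau,b_i)=\ell-i$ for all $i$, and let the indices be coloured with two
colours. Then there are an index $i$ and an atom $a$ with $\lev(a,b_i)=\ell-i$,
such that $a$ is obtained at this level from those $b_j$ whose index has the
colour of $i$. \fin
\end{lemma}

\begin{proof}
If the path contains a window, apply Lemma~\ref{balance} to its instance under
$\tau$. Otherwise, by \textsf{(W)}, at least $2s+1$ positions carry nodes of
$E_0$. Some node occurs three times, so $E_j=E_i$ for two indices $j<i$ of the
same colour. Then $b_j\sim_{\ell-j}E_i\tau$, and $a=b_j$ has the required
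property.
\end{proof}

\subsection{Descent}

Given a term $t$, we call an atom \emph{$s$-low} if it has the form $E\sigma$,
where $E$ is an atom with $|E|\leq s$ and all values of $\sigma$ are arguments of
nodes of $t$. We record three facts.

\begin{itemize}
\item[\textsf{(L1)}] Nodes of $t$ are $\kappa$-low. For $s\geq\kappa$, the nodes
of an $s$-low atom are $s$-low.
\item[\textsf{(L2)}] A successor of an $s$-low atom is $\kappa s$-low, by
\textsf{(S)}.
\item[\textsf{(L3)}] An atom obtained from $s$-low atoms is $M\kappa^Ms$-low.
Indeed, the atoms of the chain are reached from them in fewer than $M$ successor
steps. So their children have the form $d\sigma$ with $|d|\leq\kappa^Ms$, and
these are substituted into an atom of size at most $M$.
\end{itemize}

The next lemma is the central step. Its point is that $K$ does not depend on the
pair from which we start.

\begin{lemma}[Descent lemma]\label{descent}
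There is a standard $K\geq\kappa$ with the following property, for every term
$t$. If two atoms are $s$-low for some standard $s$ and have nonstandard level
$\ell<m$, then two $K$-low atoms have level $\ell-k$ for some standard $k\geq1$.
\fin
\end{lemma}

\begin{proof}
\emph{Choice of $K$.} Put $N_i=2\kappa^iM^2$. There is a standard $T$ with the
following property: for every substitution $\rho$ on at most $M$ variables and
every $q<m$, there is an $i\geq1$ with $i+N_i\leq T$ such that
\begin{equation}\label{quiet}
\lev(d\rho)+j\neq q\quad\mbox{whenever }i\leq j\leq i+N_i
\mbox{ and }|d|\leq2\kappa^jM.
\end{equation}
Indeed, by Lemma~\ref{noeth} only finitely many standard $j$ admit such a $d$ of
level $q-j$. So every nonstandard $T$ has the property, and overspill applies. We
put $K_0=\kappa^{2M+T}$ and $K=M\kappa^MK_0$.

\smallskip\noindent
\emph{The last anchored pair.} Write the two given atoms as $\sigma$-atoms, for
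one short $\sigma$ whose values are arguments of nodes of $t$. Let
$J=\{\ell-k\mid k\mbox{ standard}\}$. Call a pair $(a,b)$ of level $q\in J$
\emph{anchored} if $b$ is a $\sigma$-atom and $a$ is obtained from $\sigma$-atoms
at level $q$. The given pair is anchored. By Lemma~\ref{closure}, there is a
short $\tau$ such that all but finitely many levels of anchored pairs are levels
of pairs of $\tau$-atoms. By Lemma~\ref{noeth}, anchored pairs have only finitely
many levels. Let $(a_0,b_0)$ be one of least level $q$.

By Lemma~\ref{basic}(c), we can choose pairs $(a_i,b_i)$ of level $q-i$ for all
standard \emph{times} $i$. Each atom at time $i+1$ is a successor of an atom at
time $i$, which we call its \emph{parent}. Both atoms may have the same parent.
The two atoms at one time are \emph{partners}.

\smallskip\noindent
\emph{Tags.} We tag each of these atoms as \textsf{high}, \textsf{mixed} or
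\textsf{low}. A \textsf{high} atom comes with a representation $E\sigma$ with
$E$ small. The atom $b_0$ is \textsf{high}, and so is $a_0$ if it is a
$\sigma$-atom. Otherwise $a_0=H\rho$ is $(M,q)$-built from $\sigma$-atoms, and we
tag it \textsf{mixed}. Later atoms are tagged according to \textsf{(S)}.
\begin{itemize}
\item If the parent is \textsf{low}, the atom is \textsf{low}.
\item If the parent $E\sigma$ is \textsf{high}, the atom is either $E'\sigma$ for
a successor $E'$ of $E$, and is tagged \textsf{high}, or it is a node of $t$, and
is tagged \textsf{low}.
\item If the parent $E\rho$ is \textsf{mixed}, the atom is either $E'\rho$ for a
successor $E'$ of $E$, and is tagged \textsf{mixed}, or it is a summand of a
value of $\rho$. Such a summand is reached from a $\sigma$-atom in at most $M$
steps. So it is either a $\sigma$-atom, tagged \textsf{high}, or it is reached
from a node of $t$ in fewer than $M$ steps, and is tagged \textsf{low}.
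\end{itemize}
At time $i$, a \textsf{low} atom is $\kappa^{M+i}$-low, and a \textsf{mixed} atom
is $E\rho$ with $|E|\leq\kappa^iM$. We distinguish two cases.

\smallskip\noindent
\emph{Case 1: some atom at time $T$ is} \textsf{mixed}. Its ancestors are
$E_j\rho$, for a path $E_0,\ldots,E_T$. Choose $i$ as in (\ref{quiet}). For
$i\leq j\leq i+N_i$, the partner of $E_j\rho$ is not \textsf{mixed}. Colour $j$
by the tag of this partner, and apply Lemma~\ref{long} to this segment, with
$s=\kappa^iM$. The resulting pair has level below $q$. Its colour cannot be
\textsf{high}, since the pair would then be anchored. So the colour is
\textsf{low}, and both atoms are $K$-low by \textsf{(L3)}.

\smallskip\noindent
\emph{Case 2: no atom at time $T$ is} \textsf{mixed}. Then no later atom is
\textsf{mixed}, and later \textsf{high} atoms have \textsf{high} parents. Two
partners at a time $i\geq T$ cannot both be \textsf{high}, by the choice of $q$.
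Let $i_1\leq\infty$ be the first time from $T$ on without a \textsf{high} atom.

We claim that every \textsf{low} atom at a time $i$ with $T\leq i\leq i_1$ is
$K_0$-low. Follow its \textsf{low} ancestors back, stopping at time $T$ at the
latest. We get a path $c_0,\ldots,c_l$ which ends in the given atom. Its first
atom belongs to time $T$ or is a node of $t$, so it is $\kappa^{M+T}$-low. This
settles the case $l=0$. Otherwise, $c_0,\ldots,c_{l-1}$ have \textsf{high}
partners. This part of the path contains no window, since Lemma~\ref{balance}
would give an anchored pair of level below $q$. Let $j<l$ be greatest such that
$c_j$ is a node of $c_0$. By \textsf{(W)}, $l-j\leq M$. The claim follows from
\textsf{(L1)} and \textsf{(L2)}.

If $i_1$ is finite, the pair at time $i_1$ is $K_0$-low, and we are done.
Otherwise the \textsf{high} atoms from time $T$ on are $E_i\sigma$, for an
infinite path of small atoms $E_i$, and their partners are $K_0$-low.
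Lemma~\ref{long}, with one colour, and \textsf{(L3)} give the required pair.
\end{proof}

Let $\Bound_B(m)$ be the formula ``every term $t$ with $\lev(t)<m$ satisfies
$\lev(t)\leq(|t|+2)^B$''.

\begin{prop}[A bound in $\MM$]\label{inmodel}
$\Bound_B(m)$ holds in $\MM$ for some standard $B$. \fin
\end{prop}

\begin{proof}
There are standard $D$ and $L$ with the following definable properties.
\begin{itemize}
\item For every $t$, if two $K$-low atoms have level $\ell$ with $D<\ell<m$,
then two $K$-low atoms have a level in the interval $[\ell-D,\ell)$.
\item For every $\sigma$ on at most $2K$ variables, the terms $d\sigma$ with
$|d|\leq2K$ have at most $L$ distinct levels below $m$.
\end{itemize}
Indeed, Lemmas~\ref{descent} and~\ref{noeth} give these properties for all
nonstandard $D$ and $L$, and overspill applies.

Now let $1\leq\lev(t)<m$. There are at most $(\kappa|t|+1)^{2K}$ tuples of at
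most $2K$ arguments of nodes of $t$. Hence pairs of $K$-low atoms have at most
$L(\kappa|t|+1)^{2K}$ distinct levels below $m$. One of them is $\lev(t)$, by
Lemma~\ref{basic}(c), and each one above $D$ has another at most $D$ below it. By
induction in $\MM$,
\[
\lev(t)\leq D+DL(\kappa|t|+1)^{2K}.
\]
This is at most $(|t|+2)^B$ for a suitable standard $B$.
\end{proof}

\section{Decidability of Equality}
\label{decidability}

We return to the standard numbers. The bound of the preceding section depends on
the formulas $\Gap_s$. By compactness it depends on finitely many of them, and
the bound itself serves to prove these.

\begin{theorem}[Computable bound on levels]\label{bound}
From a weighted grammar one can compute a number $B$ such that every term $t$
satisfies $\lev(t)\leq(|t|+2)^B$ or $\lev(t)=\infty$. \fin
\end{theorem}

\begin{proof}
Add to $\PA$ a constant $m$, all the sentences $\Gap_s(m)$, and all the sentences
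$\neg\Bound_B(m)$. In a model of this theory $m$ would be nonstandard,
contradicting Proposition~\ref{inmodel}. By the completeness theorem, finitely
many of the sentences are inconsistent with $\PA$. Since $\Bound_B(m)$ becomes
weaker as $B$ grows, there are $s$ and $B$ such that
\begin{equation}\label{conditional}
\PA\vdash\forall m\,(G(m)\Rightarrow\Bound_B(m)),
\qquad\mbox{where }G(m)=\bigwedge_{s'\leq s}\Gap_{s'}(m).
\end{equation}

Let $n=(2\kappa s+2)^B+2$. By Lemma~\ref{gap}, $\PA$ proves $G(m)$ for all
$m\leq n$. We continue by induction in $\PA$. Assume that $m\geq n$, that $G(m)$
holds, and that $G(m+1)$ fails. Then some term of size at most $s$ has level
exactly $m$. By Lemma~\ref{basic}(c), some term of size at most $2\kappa s$ has
level $m-1$. Now (\ref{conditional}) gives $m-1\leq n-2$, a contradiction. So
$\PA$ proves $\forall m\,G(m)$, and hence $\forall m\,\Bound_B(m)$.

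The last sentence can be written down from $B$ and the grammar alone, since it
does not mention the numbers $k_s$. The algorithm enumerates proofs in $\PA$
until it finds a proof of such a sentence. We have just shown that it halts, and
the sentence found is true because $\PA$ is sound.
\end{proof}

Our main result follows at once.

\begin{theorem}[Decidability of equality]\label{main}
There is an algorithm which, given axioms $\C$ of AC kind, a locally finite
scheme, and expressions $e,e'$ without numeric variables, decides whether
$\Val(e)=\Val(e')$. \fin
\end{theorem}

\begin{proof}
Compute the grammar and the term $t$ of Theorem~\ref{translate}, and the number
$B$ of Theorem~\ref{bound}. The values are equal iff $t\sim_k0$ for
$k=(|t|+2)^B+1$.
\end{proof}

The proof gives no estimate of the running time. Note that deciding
$\lev(t)=\infty$ includes bisimilarity of first-order grammars, which is already
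Ackermann-complete \cite{JS19}.

\section{Sets and Infinite Multisets}
\label{limits}

In this section we show that Theorem~\ref{main} extends neither to finite sets
nor to infinite multisets. In both cases an element can be absorbed by a
collection, which never happens to a linear combination. No numbers are needed.
The disjunction gadget in the first proof is a form of the \emph{defender's
forcing} of \cite{JS08}.

\begin{theorem}[Finite sets]\label{sets}
Equality of values is undecidable for locally finite schemes with free
constructors and set insertion. \fin
\end{theorem}

\begin{proof}
It is undecidable whether a deterministic two-counter machine halts when started
with empty counters \cite{Min67}. For each state $q$ we define a function $f_q$.
Its parameters are two \emph{flags} $a,b$, and $i_k,d_k,s_k$ for each counter
$k$. The unary numerals $i_k$ and $d_k$ count increments and decrements, and
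$s_k$ is the set of numerals below $i_k$. In a call we list only the parameters
which change. Let $\mathit{flag}(X,Y)$ stand for the simultaneous update
\[
a:=\mathit{Box}(\{(a,X),(b,Y)\}),\qquad b:=\mathit{Box}(\{(a,Y),(b,X)\}).
\]
The new flags are equal modulo $\C$ iff $a=_\C b$ or $X=_\C Y$.

If $q$ increments counter $k$ and goes to $q'$, the body of $f_q$ is
\[
\mathit{Step}(f_{q'}[\,i_k:=\mathit{Suc}(i_k),\ s_k:=\{i_k\mid s_k\}\,]).
\]
If $q$ goes to $q'$ when counter $k$ is zero, and otherwise decrements it and
goes to $q''$, the body is
\[
\mathit{Fork}\bigl(f_{q'}[\,\mathit{flag}(\{d_k\mid s_k\},s_k)\,],\
f_{q''}[\,d_k:=\mathit{Suc}(d_k),\ \mathit{flag}(\{d_k\},\{i_k\})\,]\bigr).
\]
For the halting state, the body is $\mathit{Out}(a)$. Functions $g_q$ are defined
in the same way, but with $\mathit{Out}(b)$. The scheme is locally finite. Let
$e$ and $e'$ be the calls of $f$ and $g$ at the initial state, with zero
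numerals, empty sets, and two distinct constants as flags.

A branch of either tree is a sequence of guesses for the tests. While all
guesses are right, counter $k$ has the value $i_k-d_k\geq0$. The next guess
``zero'' is then wrong iff $d_k\in s_k$, and the guess ``nonzero'' is wrong iff
$d_k=i_k$. So the flags become equal at the first wrong guess, and they remain
equal afterwards.

If the machine does not halt, the two trees differ only in corresponding
arguments of $\mathit{Out}$, which are total terms equal modulo $\C$. Hence
$\Val(e)=\Val(e')$. If it halts, some branch ends in $\mathit{Out}(a)$ and
$\mathit{Out}(b)$ with $a\neq_\C b$. The prefix of $\tree(e)$ which consists of
this branch and the whole of $a$ is not in $\Val(e')$. Indeed, the constructors
on the branch are free, and $s\sqsupseteq_\C a$ with $a$ total implies that $s$
is total and $s=_\C a$ \cite[Proposition~2.6(c)]{AR01}.
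\end{proof}

\begin{theorem}[Infinite multisets]\label{infinite}
Equality of values is undecidable for productive schemes with free constructors
and multiset insertion. \fin
\end{theorem}

\begin{proof}
A context-free grammar is \emph{simple} if its productions have the form
$A\to\mathsf aB_1\cdots B_k$, with at most one for each $A$ and $\mathsf a$.
Inclusion $L_1\subseteq L_2$ between the languages of two simple grammars is
undecidable \cite{Fri76}. We may assume that the grammars have disjoint
nonterminals, each generating some word.

Take the rule $\mathsf{rep}(x)\to\ms{x\mid\mathsf{rep}(x)}$, and write $\Omega$
for $\mathsf{rep}(\mathit{Nil})$. For each nonterminal $A$, add
\[
f_A(x)\to\ms{\mathit{Node}(r_1,\ldots,r_n)\mid\Omega}.
\]
Here $r_j=f_{B_1}(\cdots f_{B_k}(x)\cdots)$ if
$A\to\mathsf a_jB_1\cdots B_k$ is a production for the $j$-th letter, and
$r_j=\Omega$ if there is none. The scheme is productive. Let
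$e_i=f_{S_i}(\ms{\mathit{End}\mid\Omega})$, where $S_i$ is the start symbol for
$L_i$. In $\tree(e_i)$, the words of $L_i$ lead to $\mathit{End}$, their proper
prefixes lead to $\mathit{Node}$, and no other word leads to either symbol.

By (\ref{postpone}), the value of an infinite multiset with elements
$U_1,U_2,\ldots$ consists of the terms $\ms{t_1,\ldots,t_l\mid\bot}$, $l\geq0$,
such that $t_h\in\Val(U_{j_h})$ for distinct indices $j_h$. Hence
$\Val(\Omega)\subseteq\Val(\ms{U\mid\Omega})$. If $U$ has root $\mathit{Node}$ or
$\mathit{End}$, the converse inclusion fails, and
$\Val(\ms{U\mid\Omega})\subseteq\Val(\ms{V\mid\Omega})$ implies
$\Val(U)\subseteq\Val(V)$. Following a word of $L_1$, we see that
$\Val(e_1)\subseteq\Val(e_2)$ implies $L_1\subseteq L_2$. Conversely, if
$L_1\subseteq L_2$, each $\mathit{Node}$ or $\mathit{End}$ of $\tree(e_1)$ occurs
at the same place in $\tree(e_2)$. Induction on the size of partial terms then
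gives $\Val(e_1)\subseteq\Val(e_2)$.

Finally, the same description of values shows that
$\ms{e_1\mid\mathsf{rep}(e_2)}$ and $\mathsf{rep}(e_2)$ have equal values iff
$\Val(e_1)\subseteq\Val(e_2)$.
\end{proof}

\section{Conclusions}
\label{conclusions}

We have studied the equality of infinite values in the lazy semantics of
algebraic constructors. For locally finite first-order schemes with axioms of AC
kind it is decidable (Theorem~\ref{main}). This follows from a translation into
weighted grammars (Theorem~\ref{translate}) and a computable bound on their
finite levels (Theorem~\ref{bound}). It becomes undecidable if finite sets are
admitted (Theorem~\ref{sets}), or if multisets may be infinite
(Theorem~\ref{infinite}).

Several questions remain. We do not know the complexity of the problem in
Theorem~\ref{main}, and a usable procedure would have to replace the search for
arithmetical proofs by a dedicated calculus. We have not settled the case of
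associative constructors with infinite frames, nor that of lists which absorb
adjacent repetitions without being commutative. More generally, one would like
to characterize the sets of strongly regular axioms, in the sense of
\cite{AR01}, for which equality of lazily generated values can be decided.

\begin{thebibliography}{99}

\bibitem{AL85}
M.~H. Albert and J.~Lawrence.
A proof of Ehrenfeucht's conjecture.
\emph{Theoretical Computer Science} 41:121--123, 1985.

\bibitem{AR01}
P.~Arenas-S\'anchez and M.~Rodr\'{\i}guez-Artalejo.
A general framework for lazy functional logic programming with algebraic
polymorphic types.
\emph{Theory and Practice of Logic Programming} 1(2):185--245, 2001.
arXiv:cs/0404050.

\bibitem{BDSW17}
M.~Benedikt, T.~Duff, A.~Sharad and J.~Worrell.
Polynomial automata: zeroness and applications.
In \emph{Proc.\ LICS}, 2017.

\bibitem{BPS18}
A.~Boiret, R.~Pi\'orkowski and J.~Schmude.
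Reducing transducer equivalence to register automata problems solved by
``Hilbert method''.
In \emph{Proc.\ FSTTCS}, 2018. arXiv:1806.04361.

\bibitem{Cou78}
B.~Courcelle.
A representation of trees by languages, I and II.
\emph{Theoretical Computer Science} 6:255--279 and 7:25--55, 1978.

\bibitem{FJKW18}
V.~Forejt, P.~Jan\v{c}ar, S.~Kiefer and J.~Worrell.
Game characterization of probabilistic bisimilarity, and applications to
pushdown automata.
\emph{Logical Methods in Computer Science} 14(4), 2018. arXiv:1711.06120.

\bibitem{Fri76}
E.~P. Friedman.
The inclusion problem for simple languages.
\emph{Theoretical Computer Science} 1:297--316, 1976.

\bibitem{GHLR99}
J.~C. Gonz\'alez-Moreno, M.~T. Hortal\'a-Gonz\'alez, F.~J. L\'opez-Fraguas and
M.~Rodr\'{\i}guez-Artalejo.
An approach to declarative programming based on a rewriting logic.
\emph{Journal of Logic Programming} 40:47--87, 1999.

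\bibitem{Jan21}
P.~Jan\v{c}ar.
Equivalence of pushdown automata via first-order grammars.
\emph{Journal of Computer and System Sciences} 115:86--112, 2021.
arXiv:1812.03518.

\bibitem{JS19}
P.~Jan\v{c}ar and S.~Schmitz.
Bisimulation equivalence of first-order grammars is ACKERMANN-complete.
In \emph{Proc.\ LICS}, 2019. arXiv:1901.07170.

\bibitem{JS08}
P.~Jan\v{c}ar and J.~Srba.
Undecidability of bisimilarity by defender's forcing.
\emph{Journal of the ACM} 55(1), 2008.

\bibitem{Kay91}
R.~Kaye.
\emph{Models of Peano Arithmetic}. Oxford University Press, 1991.

\bibitem{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Ros06}
G.~Ro\c{s}u.
Equality of streams is a $\Pi^0_2$-complete problem.
In \emph{Proc.\ ICFP}, 2006.

\bibitem{SMK18}
H.~Seidl, S.~Maneth and G.~Kemper.
Equivalence of deterministic top-down tree-to-string transducers is decidable.
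\emph{Journal of the ACM} 65(4), 2018.

\bibitem{Sen01}
G.~S\'enizergues.
$L(A)=L(B)$? Decidability results from complete formal systems.
\emph{Theoretical Computer Science} 251:1--166, 2001.

\bibitem{Sen05}
G.~S\'enizergues.
The bisimulation problem for equational graphs of finite out-degree.
\emph{SIAM Journal on Computing} 34(5):1025--1106, 2005.

\bibitem{Sti01}
C.~Stirling.
Decidability of DPDA equivalence.
\emph{Theoretical Computer Science} 255:1--31, 2001.

\bibitem{XS26}
M.~Xiao and Y.~Sun.
Tree equivalence of higher-order recursion schemes is undecidable.
arXiv:2610.39678, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{agree}]
For unconditional programs, the calculus derives $e\to e'$ by reflexivity,
transitivity and monotonicity from three kinds of steps: $e\to\bot$, instances of
program rules by partial terms, and the instances of axioms which generate
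$\sqsupseteq_\C$.

We show that $e\to e'$ implies $\Val(e')\subseteq\Val(e)$. A program rule leaves
the tree unchanged, and only monotonicity needs an argument. Suppose that
$\Val(e_i')\subseteq\Val(e_i)$ for all $i$. A prefix of $\tree(h(\bar e'))$ is a
prefix of some $s[\bar s'/\bar x]$, where $s$ is a prefix of $\tree(h(\bar x))$
and $s_i'$ is a prefix of $\tree(e_i')$. Choose prefixes $s_i$ of $\tree(e_i)$
with $s_i\sqsupseteq_\C s_i'$. Then $s[\bar s/\bar x]$ is a prefix of
$\tree(h(\bar e))$, and $s[\bar s/\bar x]\sqsupseteq_\C s[\bar s'/\bar x]$. As
$t\in\Val(t)$, derivability of $e\to t$ implies $t\in\Val(e)$.

Conversely, $e\to e^n$ is derivable, by induction on $n$ and then on $e$. For a
call, reduce the arguments to their approximants, apply the rule, and use the
hypothesis for $n-1$. If $t\in\Val(e)$, then $e^n\sqsupseteq_\C t$ for some $n$,
and so $e\to t$ is derivable.
\end{proof}

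\begin{proof}[Proof of Lemma~\ref{basic}]
(a) For each $k$, the statement on terms implies the statement on atoms, by
matching each move of $E\sigma$ with the corresponding move of $E\sigma'$. We
prove the statement on terms by induction. Assume it for $k$, and let
$t\sim_{k+1}t'$ and $\sigma\sim_{k+1}\sigma'$. Applied to children, the
hypothesis shows that $a\sim_{k+1}b$ implies $a\sigma\sim_{k+1}b\sigma'$ for atoms.
Each class of atoms and each variable has the same weight in $t$ and $t'$, and
$\sim_{k+1}$ respects linear combinations. So $t\sigma\sim_{k+1}t'\sigma'$.

(b) Let $\lambda$ be the weight of $x$. Delete the summands $x$ from $d$, and
multiply the remaining coefficients by $-1/\lambda$. The resulting term $r_0$
contains $x$ only inside atoms, and $d\rho\sim_k0$ implies $x\rho\sim_kr_0\rho$.
In the graph of $r_0$, replace each $\mu x$ by the summands of $r_0$ with their
coefficients multiplied by $\mu$. This gives a possibly cyclic term $r$ without
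$x$, such that $|r|\leq|d|^2$ and $r=r_0[r/x]$. If $x\rho\sim_jr\rho$ with $j<k$,
then (a) gives $r_0\rho\sim_{j+1}r_0[r/x]\rho=r\rho$. So
$x\rho\sim_{j+1}r\rho$, and we conclude by induction on $j$.

(c) If $t\sim_k0$ with $k\geq1$, all variables and all $\sim_k$-classes have
weight $0$ in $t$. If $\sim_k$ and $\sim_{k+1}$ agreed on the atom summands, we
would have $t\sim_{k+1}0$. For the second statement, some move of one atom cannot
be matched up to $\sim_k$, although it can be matched up to $\sim_{k-1}$. Take
the two children of such a match.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{translate}]
Data variables of $e$ and $e'$ can be replaced by fresh free constants. Add two
functions without parameters, whose bodies are $e$ and $e'$. Apply the
construction of Subsection~\ref{translation}, and let $t=[b]-[b']$, where $b,b'$
are these two bodies after unfolding. In this proof, $U,U',V$ range over trees
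without variables or $\bot$, all of whose frames are finite.

\smallskip\noindent
\emph{Codes and trees.} Regard such trees as additional atoms. Define $S_c(U)$,
$\pi_c(U)$ and the moves of $U$ by the clauses for expressions, with $[U]=U$. The
definition of $\sim_k$ extends to these atoms. Say that an instance
$(w,(w_c)_c,(\gamma_c)_c)$ of a code \emph{$k$-represents} $U$ if $w\sim_kU$,
$w_c\sim_kS_c(U)$ and $\gamma_c=\pi_c(U)$ for all relevant $c$.

We claim the following for each rule. Give its numeric variables any values, and
suppose that the codes of its data variables are instantiated so as to
$k$-represent given trees. Then the code of each subexpression $e_0$
$k$-represents the corresponding instance of $\tree(e_0)$.

We use induction on $k$. If $e_0$ is a polynomial or has a constructor at the
root, the condition on $[e_0]$ is trivial for $k=0$. For $k>0$ it follows from
the claim for $k-1$, applied to the children of $N_{e_0}$. Codes and trees obey
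the same equations for $S_c$ and $\pi_c$. Hence the whole claim follows for
bodies, whose codes refer to no call. It then follows for all subexpressions by
structural induction, using $\tree(g(\bar u;\bar x))=\tree(b_g)$ at calls. In
particular, $\lev(t)=\infty$ iff $\tree(e)\sim_k\tree(e')$ for all $k$.

\smallskip\noindent
\emph{Trees and truncations.} Let $U\cut0=\bot$, and let $U\cut(k+1)$ arise from
$U$ by replacing each member $V$ by $V\cut k$. We use the same notation for
partial terms. Two partial terms are equal modulo $\C$ iff they have the same
root, and their members are pairwise equal modulo $\C$ after a permutation
allowed by the root. The permutation is the identity for free roots and kind
$\mathsf{(A)}$, is arbitrary for $\mathsf{(C)}$ and $\mathsf{(AC)}$, and fixes
the tail for $\mathsf{(M)}$. This holds because an axiom step acts either inside
a member or on the frame. It follows that truncation preserves $=_\C$. It also
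follows, by induction on $k$, that
\[
U\sim_{k+1}U'\ \Longrightarrow\ U\cut k=_\C U'\cut k\ \Longrightarrow\ U\sim_kU'.
\]
For the first implication, we need that the weights of the classes in the child
determine the members up to an allowed permutation. For $\mathsf{(C)}$ and
$\mathsf{(AC)}$ the weights are multiplicities. For $\mathsf{(A)}$, the binary
expansion of a weight lists the positions occupied by the class. For
$\mathsf{(M)}$, the class of the tail is the only one of odd weight, and the
weights, halved and rounded down, are the multiplicities of the other members.

\smallskip\noindent
\emph{Truncations and values.} It remains to show that $\Val(U)=\Val(U')$ iff
$U\cut k=_\C U'\cut k$ for all $k$. The truncations are finite, and every prefix
of $U$ is a prefix of one of them. This proves sufficiency. Conversely, assume
that the values are equal. By (\ref{postpone}), $U\cut(k+1)$ is a prefix of some
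$s$ with $s=_\C U'\cut n$ and $n>k$. The prefix $U\cut(k+1)$ contains all frames
of $U\cut k$ together with the roots of their members, so $s\cut k=U\cut k$.
Likewise $(U'\cut n)\cut k=U'\cut k$. Since truncation preserves $=_\C$, we
obtain $U\cut k=_\C U'\cut k$.
\end{proof}

\end{document}
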